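# Optimal Graph Filtering over the Air without Channel State Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph filter over the air (AirGF) realizes a frequency response by shifting a signal repeatedly over fading links and weighting the results. Earlier work fixes this architecture and then bounds its error or trains its weights. This paper asks for the least mean squared error that *any* linear architecture can reach with $K$ channel uses and no channel state information (CSI). For every graph and every response, we show that the answer is $(\Lambda^2+o(1))/K$ and identify $\Lambda$. On vertex-transitive graphs with shared weights, it is given by a nuclear norm of the divided differences of the response. We then study ideal low-pass filters on large graphs whose spectrum is regular near the cutoff. There, every AirGF has error $\Omega(1/\log K)$, however it is trained and however it schedules retransmissions. A fractional-order Chebyshev recursion achieves $O(\log^2K/K)$ over the same channel. This order is optimal among linear architectures with shared weights and, on periodic grids, among all linear architectures.

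## I. Introduction

Graph filters process networked data through exchanges between neighbors, and they form the linear stage of graph neural networks [2]. Wireless superposition performs the required summation in one transmission. Gao and Gündüz [1] use this to define AirGFs and the neural networks built from them. They bound the effect of mild fading and, when CSI is unavailable, train the filter weights over the channel distribution.

However, training an AirGF changes only how the received signals are weighted. The transmitted signals remain noisy versions of $x,Sx,S^2x,\ldots$, although a node could send any combination of what it has heard. With ideal links and shared weights, this freedom adds nothing, since every polynomial is already available. With fading, it determines the error. We therefore ask how accurately a response can be realized with $K$ channel uses, and how far AirGFs are from that limit.

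The works in [4], [5] bound the variance of given filter structures over random links, while [6] designs weights that tolerate link losses and quantization. The work in [7] relates graph filters to roundoff noise and feeds back quantization errors. This requires the transmitter to know the error, which is not the case for fading. Node-variant filters [3] and Chebyshev recursions [8] provide other structures. To our knowledge, no earlier work determines the optimum over structures.

Three ideas from other fields are close to ours. Mullis and Roberts [9] express the least roundoff noise of a state-space digital filter as a squared sum of singular values, and Corollary 1 is a counterpart for graphs. The scheme that attains it follows the principle of Le Cam's one-step estimator [10]. Yarotsky [11] accelerates stochastic gradient descent with long-memory recursions whose contours have a corner at the edge of the spectrum, and controls their noise by a Parseval integral. We borrow both devices. Our corners meet inside the spectrum, their angle shrinks with $K$, and we prove a converse that matches up to a constant.

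The paper makes three contributions.

(i) *Sensitivity analysis (Section III).* We determine the exact leading constant of the optimal error for every graph and response, with shared or node-variant weights. The fading need not be small.

(ii) *Limits for ideal low-pass filters (Section IV).* We prove lower bounds of order $1/\log K$ for AirGFs and $\log^2K/K$ for general architectures. Their constants do not depend on the graph size.

(iii) *Fractional Chebyshev filters (Section V).* We give an explicit architecture that attains the second bound.

Section VI concludes, and the appendices contain the proofs.

## II. Linear Architectures over the Air

Let $\mathcal G$ be a connected undirected graph with $n\ge2$ nodes, adjacency matrix $S=[s_{ij}]$ and maximal degree $d$. The input $x$ is random with $\mathbb E[xx^\top]=I$. The goal is to compute $f(S)x$ for a given real response $f$. We write $e_i$ for the standard basis vectors, $[X,Y]=XY-YX$ and $\iota=\sqrt{-1}$.

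**Communication channel.** In use $t$, the nodes send $z_t\in\mathbb R^n$ and receive
$$y_t=S^{(t)}_{\rm air}z_t+n_t,\qquad [S^{(t)}_{\rm air}]_{ij}=h^{(t)}_{ij}s_{ij}.\tag{1}$$
The coefficients $h^{(t)}_{ij}$, one per ordered pair and use, and the noise entries are mutually independent and independent of $x$. The coefficients have a nonzero mean, normalized to one, and variance $\delta^2$. The noise entries have mean zero and variance $\varepsilon^2$. Every use obeys the power constraint $\mathbb E\|z_t\|^2\le nP$. Set
$$\gamma=\delta^2+\frac{\varepsilon^2}{P}>0,\qquad w_{ij}=\delta^2s_{ij}+\frac{\varepsilon^2}{nP}.$$
The matrix $[w_{ij}]$ is symmetric, and its row sums lie in $[\gamma,d\gamma]$.

**Definition 1 (Linear architecture).** A linear architecture with $K$ uses transmits $z_1,\ldots,z_K$ and outputs $u=z_{K+1}$, where
$$z_t=D_{t0}x+\sum_{1\le s<t}D_{ts}y_s .\tag{2}$$
The deterministic matrices $D_{ts}$ belong to a set $\mathcal D$. The weights are *shared* if $\mathcal D$ consists of the multiples of $I$, and *node-variant* if it consists of all diagonal matrices.

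The weights may depend on the graph, on $f$ and on the channel statistics. Node-variant weights cover scheduling, routing and linear feedback. The error is
$$\mathcal E=\tfrac1n\,\mathbb E\|u-f(S)x\|^2,$$
and $\mathcal E^*_K(f)$ is its infimum over the chosen class.

**Retransmission.** Suppose the nodes scale a signal $z$ to full power, send it $N$ times, average, and undo the scaling. They obtain
$$Sz+\xi,\qquad \mathbb E[\xi_i^2]=\frac1N\sum_jw_{ij}\,\mathbb E[z_j^2].\tag{3}$$
Given the past, $\xi$ has zero mean and uncorrelated entries. We call this an *$N$-fold shift*.

**AirGF.** An AirGF sets $x^{(0)}=x$, obtains $x^{(k+1)}$ by shifting $x^{(k)}$ over the air, and outputs $\sum_k\alpha_kx^{(k)}$ [1]. We strengthen it by allowing any order, any admissible transmit gain at each hop, and averaging over $N_k$ transmissions at hop $k$, with $\sum_kN_k\le K$.

**Spectral measures.** The spectral measure $\nu_i$ of node $i$ is defined by $\int g\,d\nu_i=[g(S)]_{ii}$. The norm $\|g\|_i=(\int|g|^2d\nu_i)^{1/2}$ equals that of the $i$th row or column of $g(S)$. We write $\nu=\frac1n\sum_i\nu_i$, with norm $\|\cdot\|_\nu$.

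## III. Sensitivity Analysis

### A. Factorizations of a Filter

Let $\mathcal A$ be the algebra generated by $\mathcal D$ and $S$. With shared weights, it consists of the polynomials in $S$. With node-variant weights, it contains all matrices, because $\mathcal G$ is connected.

Each channel use is described by two matrices in $\mathcal A$. The matrix $\Phi$ maps the input to the noiseless transmitted signal, and $\Psi$ maps a reception error to the output. Lemma 1 in Appendix E shows that this use contributes at least
$$Q(\Psi,\Phi)=\frac1n\sum_{i,j}w_{ij}\|\Psi e_i\|^2\|\Phi^\top e_j\|^2\tag{4}$$
to the error. It also shows that these pairs obey the following constraint.

**Definition 2 (Factorization and sensitivity).** A factorization of $G\in\mathcal A$ is a finite family of pairs $\Psi_r,\Phi_r\in\mathcal A$ such that
$$[X,G]=\sum_r\Psi_r[X,S]\Phi_r\quad\text{for every }X\text{ that commutes with }\mathcal D.\tag{5}$$
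The sensitivity of $G$ is $\Lambda(G)=\inf\sum_r\sqrt{Q(\Psi_r,\Phi_r)}$, where the infimum is over its factorizations.

The product rule for commutators shows that factorizations exist. They can be scaled and concatenated, so $\Lambda$ is a seminorm on $\mathcal A$.

With shared weights, write $G=g(S)$, $\Psi_r=\psi_r(S)$ and $\Phi_r=\phi_r(S)$. Outer products of eigenvectors span all matrices $X$, so (5) is equivalent to
$$\frac{g(\lambda)-g(\mu)}{\lambda-\mu}=\sum_r\psi_r(\lambda)\phi_r(\mu)\quad\text{for all eigenvalues }\lambda\ne\mu.\tag{6}$$
The Lipschitz gradient of [1], evaluated at constant frequency vectors, is one such factorization. It has $\phi_r(\mu)=\mu^{r-1}$ and $\psi_r(\lambda)=\sum_{k\ge r}\alpha_k\lambda^{k-r}$.

### B. Optimal Error

**Theorem 1.** *Consider any graph, any response $f$, and either class of weights. There is a constant $C$, independent of $f$ and $K$, such that*
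$$\mathcal E_K^*(f)\ge\frac{\Lambda(f(S))^2}{K+C}.$$
*Moreover,*
$$\lim_{K\to\infty}K\,\mathcal E^*_K(f)=\Lambda(f(S))^2.$$

*Proof.* See Appendix A.

Theorem 1 says that (5) is the only constraint at leading order. A factorization need not respect causality, and its signals $\Phi_rx$ may be as hard to compute as the output. It can nevertheless be realized, because rough estimates of those signals suffice.

**Corollary 1.** *Suppose the weights are shared and all $\nu_i$ coincide, as on any vertex-transitive graph. Let $\lambda_a$ be the distinct eigenvalues and $\pi_a=\nu(\{\lambda_a\})$. Then*
$$\lim_{K\to\infty}K\,\mathcal E_K^*(f)=\Big(d\delta^2+\frac{\varepsilon^2}{P}\Big)\min_L\|L\|_*^2,$$
*where $\|\cdot\|_*$ is the nuclear norm, the diagonal of $L$ is free, and*
$$L_{ab}=\sqrt{\pi_a\pi_b}\,\frac{f(\lambda_a)-f(\lambda_b)}{\lambda_a-\lambda_b}\qquad(a\neq b).$$

*Proof.* The graph is regular, so $Q=(d\delta^2+\varepsilon^2/P)\|\psi\|_\nu^2\|\phi\|_\nu^2$. The claim follows from (6), since the nuclear norm is the least total norm of a decomposition into rank-one matrices. ∎

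The constant can thus be computed by a semidefinite program. Even a single shift can benefit. For $f(\lambda)=\lambda$ on the complete graph, $L$ is $2\times2$ and its least nuclear norm is $2\sqrt{n-1}/n$. Averaging $K$ transmissions of $x$ is therefore asymptotically suboptimal by the factor $n^2/(4n-4)$.

## IV. Limits for Ideal Low-Pass Filters

Theorem 1 fixes the graph while $K$ grows. On a large network, $K$ uses cannot resolve individual eigenvalues, and a sharp cutoff changes the rate. From here on, the target is
$$f(\lambda)=\mathbf 1\{\lambda>\lambda_0\}.$$
This is a low-pass response, since large adjacency eigenvalues correspond to smooth signals.

**Assumption 1.** There are $c_1,c_2,r_0>0$ such that
$$c_1|J|\le\nu_i(J)\le c_2|J|$$
for every node $i$ and every interval $J\subset[\lambda_0-r_0,\lambda_0+r_0]$ of length $|J|\ge1/K$.

The assumption holds on rings and periodic grids with side at least a large multiple of $K$, when $\lambda_0$ is an interior, noncritical value of the eigenvalue function $2\sum_a\cos p_a$. By convergence to the Kesten–McKay law, it also holds on $d$-regular graphs of sufficiently large girth when $|\lambda_0|<2\sqrt{d-1}$.

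Below, $c$ and $C$ denote positive constants that depend only on $d,c_1,c_2,r_0$ and may change between lines. "Large $K$" refers to a threshold that depends only on these parameters and $\gamma$.

### A. Limit of AirGFs

**Theorem 2.** *Under Assumption 1 and for large $K$, every AirGF with at most $K$ channel uses has*
$$\mathcal E\ge\frac{c}{\log K}.$$

*Proof.* See Appendix B.

On large graphs, an AirGF thus needs a number of transmissions that is exponential in $1/\mathcal E$. A sharp cutoff requires large monomial coefficients whose contributions cancel, and independent fading destroys the cancellation.

### B. Limit of General Architectures

**Theorem 3.** *For large $K$, the bound*
$$\mathcal E_K^*(f)\ge c\,\gamma\,\frac{\log^2K}{K}$$
*holds in both of the following cases.*

*(i) The weights are shared and Assumption 1 holds.*

*(ii) The weights are node-variant, $\mathcal G$ is the periodic grid $\mathbb Z_m^b$ with $m\ge K$, and $|\lambda_0|<2b$. Here $b$ and $\lambda_0$ replace the parameters of Assumption 1.*

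*Proof.* See Appendix C.

Each dyadic range of frequencies around the cutoff adds order $\sqrt\gamma$ to the sensitivity. An accurate filter must resolve order $\log K$ such ranges, and the error depends on the square of their total.

## V. Fractional Chebyshev Filters over the Air

Let $A=(S-\lambda_0I)/(4d)$. Assumption 1 implies $|\lambda_0|\le d$ for large $K$, so $\|A\|\le1/2$. An $N$-fold shift of $z$ gives an estimate of $Az$ after a local subtraction and scaling. With $C_0$ the constant of Lemma 3, set
$$\beta=1-\frac1{\log K},\qquad N=\lceil2C_0\gamma\log^2K\rceil,\qquad T=\Big\lfloor\frac K{2N}\Big\rfloor,$$
$$N_t=N+\Big\lfloor\frac{K}{4(t+1)\log K}\Big\rfloor,$$
and, for $t\ge1$,
$$\alpha_t=\frac{\sin(\pi t/2)}{\pi}\int_0^{1-1/T}(1-\rho^2)^\beta\big(1+(2\beta-1)\rho^2\big)\rho^{t-1}d\rho.\tag{7}$$

> **Algorithm 1: Fractional Chebyshev Filter over the Air**
>
> 1. Set $\hat y_{-1}=0$.
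> 2. For $t=0,\ldots,T$, compute locally
> $$z_t=\hat y_{t-1}-\sum_{1\le k\le t/2}\binom\beta kz_{t-2k}+\cos(\pi t/2)\,x.\tag{8}$$
> If $t<T$, obtain an estimate $\hat y_t$ of $Az_t$ by an $N_t$-fold shift.
> 3. Output $u=x/2+\sum_{t=1}^T\alpha_tz_t$.

The weights are shared. The number of channel uses is at most $K/2+K(1+\log K)/(4\log K)\le K$.

**Theorem 4.** *Under Assumption 1 and for large $K$, Algorithm 1 has*
$$\mathcal E\le C\,\gamma\,\frac{\log^2K}{K}.$$
*Hence $\mathcal E_K^*(f)=\Theta(\gamma\log^2K/K)$ for shared weights. The same holds for node-variant weights if, in addition, $\mathcal G$ is a grid as in Theorem 3(ii).*

*Proof.* See Appendix D.

With ideal links and a continuous spectral density, the classical error of a polynomial of degree $K$ at a jump has order $1/K$. Fading and noise of any fixed strength therefore cost a factor of order $\log^2K$.

**Discussion.** Apart from its input term, (8) is the repeated shift of an AirGF when $\beta=0$ and the Chebyshev recursion when $\beta=1$. The Chebyshev recursion resolves frequencies at scale $1/T$, but does not damp channel errors. Lowering $\beta$ by $1/\log K$ damps errors away from the cutoff. It changes the resolution to $T^{-\beta}$, which loses only a constant factor.

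## VI. Conclusion

We determined the leading constant of the least error of linear graph filtering over the air without CSI. For ideal low-pass filters on large graphs, we found the optimal order $\log^2K/K$, gave an architecture that attains it, and showed that AirGFs need exponentially more transmissions. The results concern white inputs, linear processing and independent fading with nonzero mean. The lower bounds do not cover digital coding or the nonlinear layers of a neural network. The sharp constant in Theorem 4 and the node-variant rate on graphs other than grids remain open.

## Appendix A: Proof of Theorem 1

Write $M=f(S)$. In this appendix, constants may depend on the graph and the channel statistics.

**Lower bound.** Since $\Lambda$ is a seminorm on a finite-dimensional space, $\Lambda(H)^2\le C\|H\|_F^2/n$ on $\mathcal A$. Consider an architecture with noiseless filter $G$, and let $B^2=\|G-M\|_F^2/n$. Lemma 1 and the Cauchy–Schwarz inequality give $\mathcal E\ge B^2+\Lambda(G)^2/K$. Therefore
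$$\Lambda(M)\le\Lambda(G)+\sqrt C\,B\le\sqrt{(K+C)\,\mathcal E}.$$

**Rough filtering.** Each $H\in\mathcal A$ is a finite sum of products of $S$ and matrices in $\mathcal D$. Replace every $S$ by an $N$-fold shift. By (3), the nodes can then estimate $Hz$, for any signal $z$ they hold, with $O(N)$ uses and mean squared error $O(\mathbb E\|z\|^2/N)$.

Fix a factorization $(\Psi_r,\Phi_r)$ of $M$ and positive numbers $p_r$ with sum one. Let $N=\lceil K^{2/3}\rceil$. The scheme has three stages.

**First stage.** Choose $B_0=I,B_1,\ldots$ such that every $\Phi\in\mathcal A$ has a unique expansion $\sum_kD_kB_k$ with $D_k\in\mathcal D$. For shared weights, take the powers of $S$ below the degree of its minimal polynomial. For node-variant weights, take the $n$ powers of a cyclic permutation matrix.

Set $b_0=x$ and compute rough estimates $b_k$ of $B_kx$. For every $\Phi$, the nodes can now form locally
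$$\langle\Phi\rangle=\sum_kD_kb_k=\Phi x+\Delta(\Phi).$$
The random map $\Delta$ is linear. It satisfies $\Delta(I)=0$ and, for fixed $\Phi$, $\mathbb E\|\Delta(\Phi)\|^2=O(1/N)$.

For each realization, there are vectors $a_l$ and matrices $X_l$ commuting with $\mathcal D$ such that
$$\Delta(\Phi)=\sum_{l=1}^nX_l\Phi a_l\qquad\text{for all }\Phi\in\mathcal A.\tag{9}$$
For shared weights, extend $\Delta$ linearly to all matrices. Every linear map from matrices to vectors has this form with $a_l=e_l$. For node-variant weights, entry $l$ of $\Delta(\Phi)$ is a linear function of row $l$ of $\Phi$, so we may take $X_l=e_le_l^\top$.

**Second stage.** Apply an $N_r$-fold shift to $\langle\Phi_r\rangle$, where $N_r=p_rK-O(N)$ leaves room for the other stages. The nodes obtain $S\langle\Phi_r\rangle+\xi_r$ and subtract $\langle S\Phi_r\rangle$. By (9), the residual is
$$v_r=\xi_r+S\Delta(\Phi_r)-\Delta(S\Phi_r)=\xi_r-\sum_l[X_l,S]\Phi_ra_l.$$
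It satisfies $\mathbb E\|v_r\|^2=O(1/N)$. By (5) and (9),
$$\sum_r\Psi_r(v_r-\xi_r)=-\sum_l[X_l,M]a_l=-\Delta(M)+M\Delta(I)=-\Delta(M).$$
The errors of the first stage therefore cancel:
$$\langle M\rangle+\sum_r\Psi_rv_r=Mx+\sum_r\Psi_r\xi_r.\tag{10}$$

**Third stage.** Evaluate the left side of (10) by rough filtering of each $v_r$. The residuals are small, so the added mean squared error is $O(N^{-2})=o(1/K)$.

The $\xi_r$ are uncorrelated, and the second moment of entry $j$ of $\langle\Phi_r\rangle$ tends to $\|\Phi_r^\top e_j\|^2$. Thus (3) gives
$$\limsup_{K\to\infty} K\,\mathcal E_K^*(f)\le\sum_r\frac{Q(\Psi_r,\Phi_r)}{p_r}.$$
The infimum over $(p_r)$ is $\big(\sum_r\sqrt{Q(\Psi_r,\Phi_r)}\big)^2$. Taking the infimum over factorizations finishes the proof. ∎

## Appendix B: Proof of Theorem 2

We may assume $\mathcal E\le1$. Let $g(\lambda)=\sum_l\alpha_l\lambda^l$ and $g_k(\lambda)=\sum_{l>k}\alpha_l\lambda^{l-k-1}$. If hop $k$ has gain $a$, each of its $N_k$ uses has $\Phi=aS^k$ and $\Psi=g_k(S)/(aN_k)$. Lemma 1 gives
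$$Q(g_k(S),S^k)\le N_k\,\mathcal E\le K.$$

Put $R=|\lambda_0|+r_0/2$. Assumption 1 gives $\|\lambda^k\|_j^2\ge c_1r_0R^{2k}/2$ for every $j$. Hence
$$\|g_k\|_\nu\le CR^{-k}\sqrt{K/\gamma}.$$
This also holds beyond the last hop, where $g_k=0$.

Write $g=p+\lambda^{k+1}g_k$ with $\deg p\le k$. On $W=[\lambda_0-r_0/4,\lambda_0+r_0/4]$ we have $|\lambda|\le R-r_0/4$. Taking $k=\lceil C\log K\rceil$ with $C$ large therefore gives $\|(g-p)\mathbf 1_W\|_\nu\le1/K$. By Lemmas 1 and 2,
$$\sqrt{\mathcal E}\ge\|(g-f)\mathbf 1_W\|_\nu\ge\frac{c}{\sqrt{\log K}}-\frac1K,$$
which proves the claim. ∎

## Appendix C: Proof of Theorem 3

We may assume $\mathcal E\le K^{-1/2}$, since otherwise the claim holds for large $K$. Let $G$ and $(\Psi_t,\Phi_t)_{t\le K}$ be as in Lemma 1.

**Shared weights.** Put $r_k=2^{-k}r_0$ for $1\le k\le k_0=\lfloor\frac14\log_2K\rfloor$, and define the disjoint intervals
$$I_k=(\lambda_0+r_k,\lambda_0+2r_k],\qquad J_k=[\lambda_0-2r_k,\lambda_0-r_k).$$
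Both have mass at least $c_1r_k$ under every $\nu_i$. For eigenvalues $\lambda\in I_k$ and $\mu\in J_k$, (6) gives
$$g(\lambda)-g(\mu)\le4r_k\sum_t|\psi_t(\lambda)||\phi_t(\mu)|.$$
Average over $\lambda$ from $\nu_i$ conditioned on $I_k$, and over $\mu$ from $\nu_j$ conditioned on $J_k$. With $B_i=\|g-f\|_i$, the Cauchy–Schwarz inequality yields
$$1-\frac{B_i+B_j}{\sqrt{c_1r_k}}\le\frac4{c_1}\sum_t\|\psi_t\mathbf 1_{I_k}\|_i\,\|\phi_t\mathbf 1_{J_k}\|_j.$$
Let $\sigma_{ij}=\sum_t\|\psi_t\|_i\|\phi_t\|_j$. Summing over $k$ and applying Cauchy–Schwarz to the disjoint intervals gives
$$k_0-CK^{1/8}(B_i+B_j)\le4\sigma_{ij}/c_1.$$

Now average over $(i,j)$ with probabilities proportional to $w_{ij}$. Both marginals are at most $d/n$, and $\frac1n\sum_iB_i^2\le\mathcal E$. The mean of $B_i+B_j$ is thus at most $2\sqrt d\,K^{-1/4}$, so the mean of $\sigma_{ij}$ is at least $c\log K$. By Lemma 1, Cauchy–Schwarz over $t$, and Jensen's inequality,
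$$\mathcal E\ge\frac1{nK}\sum_{i,j}w_{ij}\sigma_{ij}^2\ge\frac{c\,\gamma\log^2K}{K}.$$

**Node-variant weights on grids.** For $p\in(2\pi/m)\mathbb Z_m^b$, the unit Fourier vector $v_p$ has eigenvalue $\lambda_p=2\sum_a\cos p_a$. Put $g_p=v_p^*Gv_p$. Then
$$\sum_p|g_p-f(\lambda_p)|^2\le\|G-f(S)\|_F^2\le nK^{-1/2}.\tag{11}$$

Fix $p_2,\ldots,p_b$ in a small constant neighborhood of $\arccos(\lambda_0/2b)$. There are at least $cm^{b-1}$ choices. On each resulting line, $\lambda_p$ decreases in $p_1\in[0,\pi]$ and crosses $\lambda_0$ at a point bounded away from $0$ and $\pi$.

On that line, pair the $l$th passband frequency $p$ with the $l$th stopband frequency $p'$, counting from the crossing, for $mK^{-1/4}\le l\le cm$. The pairs are disjoint and $|p-p'|=2\pi(2l-1)/m$. Summing over all lines,
$$\sum_{\rm pairs}|p-p'|^{-1}\ge cn\log K,\qquad\sum_{\rm pairs}|p-p'|^{-2}\le CnK^{1/4}.$$
Together with (11) and Cauchy–Schwarz, this gives
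$$\sum_{\rm pairs}\frac{|g_p-g_{p'}|}{|p-p'|}\ge cn\log K-CnK^{-1/8}.\tag{12}$$

For a given pair, let $X$ be the diagonal unitary matrix with $Xv_p=v_{p'}$. Then $v_{p'}^*[X,G]v_p=g_p-g_{p'}$ and $|[X,S]_{ij}|\le|p-p'|s_{ij}$. Identity (5) extends to complex $X$ by linearity, so
$$\frac{|g_p-g_{p'}|}{|p-p'|}\le\sum_t\sum_{i,j}s_{ij}\,|v_{p'}^*\Psi_te_i|\,|e_j^\top\Phi_tv_p|.$$
Sum over the pairs, using Cauchy–Schwarz and the orthonormality of the $v_p$. By (12),
$$\sum_t\sigma_t\ge c\log K,\qquad\text{where }\ \sigma_t=\frac1n\sum_{i,j}s_{ij}\|\Psi_te_i\|\|\Phi_t^\top e_j\|.$$

Cauchy–Schwarz and $\|S\|\le d$ give, respectively,
$$\sigma_t^2\le\frac dn\sum_{i,j}s_{ij}\|\Psi_te_i\|^2\|\Phi_t^\top e_j\|^2,\qquad\sigma_t^2\le\frac{d^2}{n^2}\|\Psi_t\|_F^2\|\Phi_t\|_F^2.$$
These bound the fading and noise parts of (4) from below, so $Q(\Psi_t,\Phi_t)\ge\gamma\sigma_t^2/d^2$. Lemma 1 now yields $\mathcal E\ge\gamma(\sum_t\sigma_t)^2/(d^2K)$. ∎

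## Appendix D: Proof of Theorem 4

Here and in Lemma 3, $\nu_i$ and $\|\cdot\|_i$ refer to $A$ in place of $S$. The cutoff is then at zero.

Put $r_1=r_0/(8d)$. Assumption 1, together with the fact that $\nu_i$ has mass one, gives $\nu_i([a-r,a+r])\le Cr$ for $|a|\le r_1$ and $r\ge1/K$. Summing over dyadic distances from $a$ gives
$$\int\frac{d\nu_i(\lambda)}{(\lambda-a)^2+y^2}\le\frac Cy\qquad\text{for }|a|\le r_1,\ y\ge1/K.\tag{13}$$

Write $\hat y_t=Az_t+\xi_t$. By (3),
$$\mathbb E[\xi_{t,k}^2]=\frac1{16d^2N_t}\sum_jw_{kj}\,\mathbb E[z_{t,j}^2]\qquad(t<T).\tag{14}$$
For the analysis, continue (8) indefinitely with $\xi_t=0$ for $t\ge T$. The generating function $Z(q)=\sum_tq^tz_t$ satisfies
$$Z(q)=\chi(q,A)\Big(\frac{x}{1+q^2}+\sum_{t<T}q^{t+1}\xi_t\Big),\qquad\chi(q,\lambda)=\frac1{(1+q^2)^\beta-q\lambda}.\tag{15}$$
By Lemma 3, it is analytic for $|q|<1$.

**Energy of the recursion.** For $\rho=1-\kappa$ with $1/T\le\kappa\le1/2$, let
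$$H_\rho=\max_i\sum_t\rho^{2t}\,\mathbb E[z_{t,i}^2].$$
This is finite by (15). All entries of $x,\xi_0,\xi_1,\ldots$ are mutually orthogonal, and (14) gives $\sum_t\rho^{2t}\mathbb E[\xi_{t,k}^2]\le\gamma H_\rho/N$ for each $k$. Parseval's identity and Lemma 3 therefore give
$$H_\rho\le C\kappa^{-2}+C_0\log^2K\cdot\frac{\gamma H_\rho}{N}\le C\kappa^{-2}+\frac{H_\rho}2.$$
Hence $H_\rho\le C\kappa^{-2}$. Put $m_t=\frac1n\mathbb E\|z_t\|^2$ and $\rho_0=1-1/T$. Taking $\kappa=1/T$ and $\kappa=1/\tau$ yields
$$\sum_t\rho_0^{2t}m_t\le CT^2,\qquad\sum_{t<\tau}m_t\le C\tau^2\quad(2\le\tau\le T).\tag{16}$$

**The untruncated output.** Define
$$\omega(\rho)=\frac{(1-\rho^2)^\beta}{\rho},\qquad h(\rho)=\frac{\omega(\rho)\big(1+(2\beta-1)\rho^2\big)}\pi=-\frac{\rho(1-\rho^2)\,\omega'(\rho)}\pi.$$
For $0<\rho\le\rho_0$ we have $(1-\rho^2)^{\beta-1}\le K^{1/\log K}=e$. Thus
$$1/T\le\omega(\rho)\le C(1-\rho)/\rho,\qquad 0\le h(\rho)\le\omega(\rho).\tag{17}$$

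Let $u_\infty=x/2+\sum_{t\ge1}\alpha_tz_t$. By (7),
$$u_\infty=\frac x2+\int_0^{\rho_0}h(\rho)\operatorname{Im}Z(\iota\rho)\,d\rho.$$
Substitute (15), using $\chi(\iota\rho,\lambda)=\rho^{-1}(\omega-\iota\lambda)^{-1}$. With $\omega_0=\omega(\rho_0)$, we obtain $u_\infty=g(A)x+\sum_{t<T}\psi_t(A)\xi_t$, where
$$g(\lambda)=\frac12+\frac1\pi\int_{\omega_0}^\infty\frac{\lambda\,d\omega}{\omega^2+\lambda^2}=\frac12+\frac1\pi\arctan\frac\lambda{\omega_0},$$
$$\psi_t(\lambda)=\int_0^{\rho_0}h(\rho)\rho^t\operatorname{Im}\frac{\iota^{t+1}}{\omega(\rho)-\iota\lambda}\,d\rho.$$
The first formula is a truncation of the standard integral for the matrix sign function [12]. Three errors remain to be bounded.

**Bias.** We have $|g(\lambda)-\mathbf 1\{\lambda>0\}|^2\le C\omega_0^2/(\lambda^2+\omega_0^2)$. By (13) and (17), the squared bias per node is at most $C\omega_0\le C/T$.

**Channel errors.** Minkowski's inequality, (13) and (17) give
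$$\|\psi_t\|_i\le C\int_0^{\rho_0}\omega(\rho)^{1/2}\rho^t\,d\rho\le C\int_0^1(1-\rho)^{1/2}\rho^{t-1/2}d\rho\le\frac C{(t+1)^{3/2}}.$$
Use (14) and $N_t\ge K/(4(t+1)\log K)$ to obtain
$$\frac1n\mathbb E\Big\|\sum_{t<T}\psi_t(A)\xi_t\Big\|^2\le C\sum_{t<T}\frac{\gamma\,m_t}{N_t(t+1)^3}\le\frac{C\gamma\log K}K\sum_{t<T}\frac{m_t}{(t+1)^2}.$$
By (16), each dyadic block contributes at most $C$ to the last sum. This error is therefore at most $C\gamma\log^2K/K$.

**Truncation.** For $t>T$, (17) gives
$$|\alpha_t|\le C\int_0^{\rho_0}(1-\rho)\rho^{t-1}d\rho\le\frac{C\rho_0^t}{tT}.$$
By Cauchy–Schwarz and (16),
$$\frac1n\mathbb E\|u_\infty-u\|^2\le\Big(\sum_{t>T}\alpha_t^2\rho_0^{-2t}\Big)\Big(\sum_t\rho_0^{2t}m_t\Big)\le\frac CT.$$

Finally, $1/T\le4N/K\le C\gamma\log^2K/K$ for large $K$. The three bounds prove the upper estimate, and Theorem 3 supplies the matching lower estimates. ∎

## Appendix E: Lemmas and Proofs

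**Lemma 1.** *For any linear architecture, let $Gx$ be the noiseless output and $\Phi_tx$ the noiseless value of $z_t$. Let $\Psi_t$ be the response of the output to a vector added to $y_t$ in the noiseless system. Then $(\Psi_t,\Phi_t)_{t\le K}$ is a factorization of $G$, and*
$$\mathcal E\ge\frac1n\|G-f(S)\|_F^2+\sum_{t=1}^KQ(\Psi_t,\Phi_t).$$

*Proof.* For arbitrary vectors $\xi_t$, substituting $y_t=Sz_t+\xi_t$ into (2) gives
$$z_t=\Phi_tx+\sum_{s<t}\Theta_{ts}\xi_s,\qquad u=Gx+\sum_t\Psi_t\xi_t,\tag{18}$$
with deterministic matrices in $\mathcal A$.

Let $X$ commute with $\mathcal D$, and multiply every signal of a noiseless run by $X$. The new signals still satisfy (2), and
$$Xy_t=S(Xz_t)+[X,S]\Phi_tx.$$
They thus form the run with input $Xx$ and disturbances $[X,S]\Phi_tx$. By (18), $XGx=GXx+\sum_t\Psi_t[X,S]\Phi_tx$ for every $x$. This is (5).

On the channel (1), $\xi_t=(S_{\rm air}^{(t)}-S)z_t+n_t$. Given $x$ and the earlier uses, this vector has zero mean and uncorrelated entries. Consequently
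$$n\mathcal E=\|G-f(S)\|_F^2+\sum_{t,i}\|\Psi_te_i\|^2\,\mathbb E[\xi_{t,i}^2],$$
and $\mathbb E[z_{t,j}^2]\ge\|\Phi_t^\top e_j\|^2$. The power constraint gives
$$\mathbb E[\xi_{t,i}^2]=\delta^2\sum_js_{ij}\mathbb E[z_{t,j}^2]+\varepsilon^2\ge\sum_jw_{ij}\,\mathbb E[z_{t,j}^2].$$
Combining these three facts proves the bound. ∎

**Lemma 2.** *Let $W$ be as in Appendix B and $1\le k\le C\log K$. Under Assumption 1 and for large $K$, every real polynomial $p$ of degree at most $k$ satisfies $\|(p-f)\mathbf 1_W\|_\nu^2\ge c/k$.*

*Proof.* Parametrize $W$ by $\lambda=\lambda_0+(r_0/4)\cos\theta$ for $\theta\in[0,\pi]$. The function $F(\theta)=p(\lambda)\sin\theta$ is an odd trigonometric polynomial of degree at most $k+1$. With $B=\max|F|$, Bernstein's inequality gives $|F'|\le(k+1)B$.

Let $\ell=1/(32(k+1))$. There is an interval $J\subset[0,\pi]$ of length $\ell$ on which $|F-f\sin\theta|\ge1/4$:

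- If $B\ge4$, take $J$ adjacent to a maximizer of $|F|$. There $|F|\ge2$.
- If $B<4$, then $F(\pi/2)$ differs by at least $1/2$ from one of the one-sided limits $0$ and $1$ of $f\sin\theta$. Take $J$ adjacent to $\pi/2$ on that side. The difference changes by at most $5(k+1)\ell<1/4$ on $J$.

Put $s=\sup_J\sin\theta\ge\sin\ell$. By concavity of the sine, the image of $J$ in $W$ has length at least $r_0\ell s/8$, which exceeds $1/K$ for large $K$. On that image, $|p-f|\ge1/(4s)$. Assumption 1 gives the lower bound $c_1r_0\ell/(128s)\ge c/k$. ∎

**Lemma 3.** *Suppose Assumption 1 holds and $K$ is large. For real $|\lambda|\le1/2$, the function $\chi(\cdot,\lambda)$ in (15) is analytic on the open unit disk. For $q=(1-\kappa)e^{\iota\theta}$ with $2/K\le\kappa\le1/2$, and for every node $i$,*
$$\frac1{2\pi}\int_0^{2\pi}\|\chi(q,\cdot)\|_i^2\,d\theta\le C_0\log^2K,\qquad\frac1{2\pi}\int_0^{2\pi}\frac{\|\chi(q,\cdot)\|_i^2}{|1+q^2|^2}\,d\theta\le\frac C{\kappa^2}.$$
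*The constant $C_0$ depends only on $d,c_2,r_0$.*

*Proof.* Put $\eta=1-\beta\le1/2$, $\rho=1-\kappa$ and $\zeta(q)=(1+q^2)^\beta/q$, so that $\chi=q^{-1}(\zeta-\lambda)^{-1}$. We have $\zeta(\bar q)=\overline{\zeta(q)}$ and $\zeta(-q)=-\zeta(q)$. Since (13) is symmetric under these operations, it suffices to treat $0\le\theta\le\pi/2$.

For any $0<\rho<1$, write
$$V=q+q^{-1}=(\rho^{-1}+\rho)\cos\theta-\iota(\rho^{-1}-\rho)\sin\theta=|V|e^{-\iota a},$$
where $0\le a\le\theta$. Since $1+q^2=qV$ and $\zeta=V(1+q^2)^{-\eta}$,
$$\arg\zeta=-(\beta a+\eta\theta),\qquad|\zeta|=\rho^{-\eta}|V|^\beta\ge|V|/\sqrt2.$$

If $\theta\le\pi/4$, then $|V|\ge2\cos\theta$ gives $|\zeta|\ge1$. If $\theta\ge\pi/4$, concavity of the sine and $\rho^{-1}-\rho\ge2\kappa$ give
$$|\operatorname{Im}\zeta|\ge\frac{\beta|V|\sin a+\eta|V|\sin\theta}{\sqrt2}\ge\frac{\kappa+\eta\cos\theta}2.\tag{19}$$
Thus $\zeta$ avoids $[-1/2,1/2]$. Since also $\chi(0,\lambda)=1$, analyticity follows.

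Now let $2/K\le\kappa\le1/2$. On $\theta\le\pi/4$, both integrands are bounded by a constant. On $\theta\ge\pi/4$, we have $|1+q^2|=\rho|V|\ge c(\kappa+\cos\theta)$ and
$$0\le\operatorname{Re}\zeta\le|\zeta|\cos a\le\rho^{-\eta}(|V|\cos a)^\beta\le5\sqrt{\cos\theta}.$$
We split this range in two.

Where $5\sqrt{\cos\theta}\le r_1$, (13) and (19) give $\|\chi\|_i^2\le C/(\kappa+\eta\cos\theta)$. The contributions to the two integrals are at most
$$C\int_{\pi/4}^{\pi/2}\frac{d\theta}{\kappa+\eta\cos\theta}\le\frac{C\log K}\eta,\qquad\frac C\kappa\int_{\pi/4}^{\pi/2}\frac{d\theta}{(\kappa+\cos\theta)^2}\le\frac C{\kappa^2}.$$

Elsewhere, $\cos\theta$ is bounded below, and (19) bounds both integrands by $C(\kappa+\eta)^{-2}$. Since $\eta=1/\log K$, both claims follow. ∎
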